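# Forward Iterated Regression and Selection Can Be Inconsistent Out of Sample Where the LASSO Is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Ghosal (2015) studied the prediction consistency of FIRST, a forward selection method with soft-thresholded steps. They measured error at the observed predictors and allowed the $\ell_1$-norm $B$ of the coefficients to satisfy $B^2=o(R)$, where $R=n/\log p\to\infty$. We determine how far this extends to new observations. We assume i.i.d. rows with standardized entries bounded by a large enough constant, subgaussian errors, a regression function with bounded second moment, and $p\ge n^{1+\alpha}$ for some $\alpha>0$. FIRST can be tuned to be consistent out of sample over this class if and only if $B^2=o(R/\log R)$. For $R/\log R\ll B^2\ll R$ we construct a sparse model in which every tuning that sends the in-sample error to zero sends the out-of-sample error to infinity. On the same data the LASSO is consistent and selects no irrelevant predictor. The lower bound also holds for $L_2$-boosting with any shrinkage, and in the absence of noise.

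**Keywords:** Boosting; Forward selection; High dimension; LASSO; Lower bound; Prediction consistency; Random design

## 1 Introduction and Main Results

Forward selection and $\ell_1$-penalization are two standard ways to fit a linear model with more predictors than observations. The forward iterative regression and shrinkage technique (FIRST) of Hwang *et al.* (2009) combines them by adding, at each step, the best one-dimensional LASSO fit to the residual. Luo and Ghosal (2015) studied its prediction consistency under the condition $\|\beta^0\|_1=o(\sqrt{n/\log p})$, with no restriction on the correlations between predictors. Their error is an average over the observed predictors. It is natural to ask whether the same condition controls the error at a new observation, and whether FIRST predicts well whenever the LASSO does. We show that both answers are negative for bounded predictors, and we find the condition that is needed.

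For the LASSO, out-of-sample consistency goes back to Greenshtein and Ritov (2004). Srebro *et al.* (2010) and Bartlett *et al.* (2012) reached the radius $\sqrt{n/\log p}$ up to logarithmic factors, and Foygel and Srebro (2011) gave lower bounds on the error that are tight up to such factors. For $L_2$-boosting, Bühlmann (2006) proved out-of-sample consistency when $\|\beta^0\|_1$ is bounded. Known negative results for this algorithm concern its approximation rate [Klusowski and Siegel (2023)] or coefficient recovery in a fixed design [Vogt (2018)].

Two earlier lower bounds are closest to ours. Błasiok *et al.* (2019) showed that subsampled Hadamard matrices have sparse null vectors unless the number of rows contains an extra logarithmic factor. This does not show that any procedure finds such a vector. Høgsgaard *et al.* (2023) showed that AdaBoost can lose a logarithmic factor, using an adversarial weak learner that places errors on points missed by the sample. We borrow their use of missed points. FIRST, however, maximizes the empirical correlation exactly, so the errors must be produced by a distribution fixed in advance. We also arrange that the LASSO avoids them.

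Consider i.i.d. observations from the model $Y_i=X_i^T\beta^0+\varepsilon_i$, $i=1,\dots,n$. The errors are independent of the predictors and satisfy $Ee^{v\varepsilon_i}\le e^{\sigma^2v^2/2}$ for all $v$, with $\sigma\ge0$ fixed. The dimension $p$, the law of $X_i$ and $\beta^0$ may depend on $n$. Throughout, $p\to\infty$ and $R=n/\log p\to\infty$. The predictors are standardized and bounded by a constant $K$:

$$EX_{ij}=0,\qquad EX_{ij}^2=1,\qquad |X_{ij}|\le K. \tag{1}$$

For a given sequence $B=B_n\ge1$, the regression function satisfies

$$\|\beta^0\|_1\le B,\qquad E(X_i^T\beta^0)^2\le1. \tag{2}$$

Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. Let $X$ be the design matrix and $X_0$ an independent copy of $X_1$. The in-sample and out-of-sample errors are

$$\mathcal E_{\rm in}(\beta)=\|X(\beta-\beta^0)\|_n^2,\qquad \mathcal E_{\rm out}(\beta)=E_{X_0}\{X_0^T(\beta-\beta^0)\}^2 .$$

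All procedures are run on the columns $\psi_1,\dots,\psi_p$ of $X$ rescaled to have $\|\psi_j\|_n=1$, and the coefficients are then returned to the original scale. There is no intercept and we do not recenter. Appending the mirror images $(-X_i,-Y_i)$ would center the columns exactly without changing any inner product.

Start from $\hat f_0=0$, and put $r_m=Y-\hat f_m$ and $d_m=\max_j|\langle r_m,\psi_j\rangle_n|$. A *forward path* is any sequence with

$$\hat f_{m+1}=\hat f_m+c_m\varsigma_m\psi_{j_m},\qquad \varsigma_m\langle r_m,\psi_{j_m}\rangle_n=d_m,\qquad 0\le c_m\le d_m, \tag{3}$$

where $\varsigma_m=\pm1$. Step lengths and ties may be decided from the data in any way. This covers $L_2$-boosting with any shrinkage factors in $(0,1]$.

FIRST with penalty $\lambda\ge0$ takes $c_m=(d_m-\lambda/2)_+$, which lowers $\|r_m\|_n^2$ by $(d_m^2-\lambda^2/4)_+$. It stops when this gain would be less than $\eta>0$. Its output is therefore $\hat f_m$ at the first $m$ with

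$$d_m<t:=(\eta+\lambda^2/4)^{1/2}.$$

The LASSO minimizes $\|Y-\sum_j\gamma_j\psi_j\|_n^2+\lambda\|\gamma\|_1$. Our main result is the following example.

**Theorem 1.** *Fix $0<\alpha<1$, and suppose that $p\ge n^{1+\alpha}$ and $R^\alpha\le B^2=o(R)$. For large $n$ there are a law of the predictors and a vector $\beta^0$ with at most $B^2$ nonzero entries, satisfying (1) with $K=23$ and (2), for which the following hold under any error law as above.*

*(a) With probability tending to one, every point $\hat\beta$ of every forward path satisfies*

$$\min\{\mathcal E_{\rm in}(\hat\beta),\mathcal E_{\rm out}(\hat\beta)\}\ge\frac12\qquad\text{or}\qquad \mathcal E_{\rm out}(\hat\beta)\ge c_\alpha\frac{B^2\log R}{R},$$

*where $c_\alpha>0$ depends only on $\alpha$.*

*(b) The LASSO with $\lambda\asymp(\sigma+R^{-\alpha/20})R^{-1/2}$ has $\mathcal E_{\rm out}=O_P(B^2\lambda^2)=O_P(B^2/R)$. With probability tending to one, it selects no predictor outside the support of $\beta^0$.*

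For $\sigma>0$, the penalty in (b) has the usual order $\sqrt{\log p/n}$. For $\sigma=0$, the LASSO beats every forward path by a power of $R$. The next result shows that inconsistency cannot be forced at a smaller order of $B$ than Theorem 1 gives.

**Theorem 2.** *Assume (1) and (2), and let $\hat\beta$ be the FIRST estimate with deterministic tuning such that $tB\to0$.*

*(a) If $t\ge8\sigma R^{-1/2}$, then $\mathcal E_{\rm in}(\hat\beta)\to0$ in probability.*

*(b) If $\liminf t^2R/\log R>0$, then $\mathcal E_{\rm out}(\hat\beta)\to0$ in probability.*

Part (a) is the form of Luo and Ghosal's result that we need. We reprove it because their tuning condition, $R^{-1/2}\ll\eta\ll1$, needs an additional upper bound on $\eta$ in terms of $B$. Indeed, with $k$ orthonormal predictors, coefficients $k^{-1/2}$ and $1/\eta\ll k\ll R$, FIRST makes no step with probability tending to one.

**Corollary.** *Let $K\ge23$ and $p\ge n^{1+\alpha}$ for some $\alpha>0$. Some tuning rule, deterministic or data dependent, makes FIRST consistent out of sample for every sequence of models satisfying (1) and (2) if and only if*

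$$B=o\left(\sqrt{\frac{n}{\log p\,\log(n/\log p)}}\right). \tag{4}$$

In the range $R/\log R\ll B^2\ll R$, FIRST tuned as in Theorem 2(a) has $\mathcal E_{\rm in}\to0$ and $\mathcal E_{\rm out}\to\infty$ in the model of Theorem 1, while the LASSO has $\mathcal E_{\rm out}\to0$. That model contains strongly correlated predictors, as Luo and Ghosal's setting allows. We make no claim about well-conditioned designs, or about procedures that refit or truncate the output of FIRST.

## 2 Proofs of the Results

The example contains irrelevant predictors, called decoys, which any forward path must use early and which the LASSO discards. Each decoy has many versions that differ only on a rare part of the population. By choosing among the versions, the path also fits a weak signal on the rare observations. In the population that signal is orthogonal to every decoy. Fitting it on the observed points therefore forces large errors on the unobserved ones.

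**The construction.** Let $D=2^q$ be the largest power of two not exceeding $R^{\alpha/8}$, and set

$$k=\lfloor B^2/400\rfloor,\qquad s=256k,\qquad u=2\lfloor\alpha\log p/16\rfloor,\qquad M=uD,\qquad\mu=\log D,$$

$$\theta=\frac1{32\sqrt k},\qquad H=10^{-5}\sqrt k,\qquad h=\frac H{4D+1},\qquad \kappa=\frac h{8H},\qquad \pi=\frac{2M\mu}n.$$

Put $\rho=(\sigma+R^{-\alpha/20})R^{-1/2}$. Since $h\asymp B/D$, $\theta\asymp1/B$ and $\pi\le D\mu/R$, the assumptions give

$$h\to\infty,\qquad \pi\to0,\qquad \rho=o(\theta),\qquad h/R=o(\rho),\qquad h^2\pi=O(B^2\rho^2)=o(1). \tag{5}$$

An observation is *main* with probability $(1-\pi)/2$, *auxiliary* with probability $(1-\pi)/2$, and *rare* otherwise. Functions defined on one type of observation are set to zero on the other types. Inside $\langle\cdot,\cdot\rangle_n$, a function stands for its vector of sample values.

On a main observation, let $\phi_1,\dots,\phi_s$ be independent and uniform on $\{\pm\sqrt2\}$. Divide the indices into $k$ blocks of size 256. In each block put $w_j=2$ for half of the indices and $w_j=1$ for the rest. For block $l$, define

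$$\chi_l=\frac1{16}\Big(\sum_{j\in\text{block }l,\ w_j=2}\phi_j-\sum_{j\in\text{block }l,\ w_j=1}\phi_j\Big).$$

On an auxiliary observation, let $\xi=\sqrt2$.

A rare observation falls uniformly into one of $2M$ cells, so each cell has overall probability $\mu/n$. The cells form two copies of $\mathbb Z_u\times\mathbb F_2^q$, each viewed as $u$ rows of length $D$. Let $\omega=1$ on the first copy and $\omega=-1$ on the second. Let $\mathcal W$ consist of the $2^uD$ functions

$$(i,y)\mapsto\zeta_i(-1)^{v\cdot y},\qquad \zeta\in\{\pm1\}^u,\quad v\in\mathbb F_2^q.$$

Let $\mathcal A$ be the set of pairs $a=(a',a'')\in\mathcal W^2$ with $\sum a'=\sum a''$, regarded as functions on the two copies. Then $\mathcal A=-\mathcal A$, the constant function $\mathbf 1$ on the cells belongs to $\mathcal A$, and

$$\sum_x\omega(x)a(x)=0\qquad\text{for all }a\in\mathcal A. \tag{6}$$

The unscaled predictors are:

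- the *main predictors* $\phi_j$, $j\le s$;
- the *decoys* $\chi_l+a$, for $l\le k$ and $a\in\mathcal A$;
- the two *auxiliary predictors* $Z_\pm=\xi\pm\kappa\omega$.

The regression function is

$$f=\theta\sum_{j=1}^sw_j\phi_j-4H(Z_+-Z_-)=\theta\sum_{j=1}^sw_j\phi_j-h\omega .$$

For large $n$ we have $s+2\le B^2\le n\le p^{1-\alpha/2}$. The number of decoys is at most $k4^uD^2\le p^{1-\alpha/2+\alpha/5+\alpha/4}=o(p)$. We repeat decoys until there are exactly $p$ predictors.

Each predictor has second moment in $[1-\pi,1]$ and absolute value at most $16\sqrt2$. Divide it by the square root of its second moment, and multiply each row by an independent random sign. This gives (1) with $K=23$. Condition (2) holds because $\|\beta^0\|_1\le12\sqrt k+8H\le B$ and $Ef^2\to5/8$. Multiplying a row and its response by the same sign changes neither the procedures nor the assumption on the errors. We therefore drop the row signs from now on.

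**Properties of the sample.** The facts in this part involve only the data. Consequently, the later estimates hold simultaneously for all forward paths, on one event of probability tending to one.

By Hoeffding's inequality, all unscaled predictors have empirical norm $1+o_P(1)$, uniformly. The main predictors have a common empirical norm $\nu$. Given the types of the observations, their normalized Gram matrix $G$ is the sample second moment matrix of about $n/2$ independent sign vectors. Hence, by Theorem 4.6.1 of Vershynin (2018),

$$\|G-I\|_{\rm op}=O_P(\sqrt{s/n})=o_P(1). \tag{7}$$

The variables $Y_i\phi_{ij}$ are uniformly subgaussian and $R^{-1/2}=o(\theta)$. A union bound gives, uniformly in $j$ and $l$,

$$\langle Y,\phi_j\rangle_n=\theta\{w_j+o_P(1)\},\qquad \langle Y,\chi_l\rangle_n=\theta\{8+o_P(1)\}. \tag{8}$$

For $r\in\mathbb R^n$, define $\delta(r)=\max_{a\in\mathcal A}\langle r,a\rangle_n\ge0$. By (6), $fa$ has mean zero. It has variance $h^2\pi$ and is bounded by $h$. Bernstein's inequality for $\langle f,a\rangle_n$, and the subgaussian bound for $\langle\varepsilon,a\rangle_n$ given the design, yield

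$$\delta(Y)=O_P\big(\sqrt{h^2\pi/R}+h/R+\sigma\sqrt{\pi/R}\big).$$

Using (5) and $B^2=o(R)$, we obtain

$$\delta(Y)=o_P(\rho),\qquad \langle Y,\xi\rangle_n=O_P(\sigma n^{-1/2})=o_P(\rho). \tag{9}$$

Let $N_x$ be the number of observations in cell $x$, let $N=\sum_xN_x$, and let $U$ be the set of empty cells. We claim that, with probability tending to one, at least $u/2$ rows of the first copy meet $U$, and

$$|U|\le3u,\qquad N\le3M\mu,\qquad \sum_{x\notin U}N_x^{-1}\le5M/\mu. \tag{10}$$

A cell is empty with probability $q_0=(1-\mu/n)^n=(1+o(1))/D$. Multinomial counts are negatively associated: functions of disjoint sets of counts that are monotone in the same direction have nonpositive covariance [Joag-Dev and Proschan (1983)]. Thus a row misses $U$ with probability at most $(1-q_0)^D\to e^{-1}$. Moreover, the indicators that distinct rows meet $U$ are nonpositively correlated, as are the indicators that distinct cells are empty.

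Since $u\to\infty$, Chebyshev's inequality proves the claim about rows and the first two bounds in (10). For the third, cells with $N_x\ge\mu/2$ contribute at most $4M/\mu$. By Chernoff's bound, the number of other cells is $O_P(Me^{-\mu/8})=o_P(M/\mu)$.

We now show that on the sample the rare signal is a combination of elements of $\mathcal A$. Choose a set $U_0$ of $u/2$ empty cells $(i,y_i)$ in distinct rows of the first copy. Draw $v$ uniformly from $\mathbb F_2^q$. In these rows put $a'(i,y)=(-1)^{v\cdot(y+y_i)}$. In the other rows put $a'(i,y)=\zeta_i(-1)^{v\cdot y}$ with independent random signs $\zeta_i$. Let $a''$ be the translate of $a'$ by an independent uniform element of $\mathbb Z_u\times\mathbb F_2^q$.

Then $(a',a'')\in\mathcal A$. Its expectation $\bar a$ is the indicator of $U_0$ on the first copy and the constant $1/(2D)$ on the second. Hence

$$g^*:=4hD\,\bar a-h\mathbf 1\in H\operatorname{conv}\mathcal A,\qquad g^*=-h\omega\ \text{ on every observed cell}. \tag{11}$$

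In particular, for every $r\in\mathbb R^n$,

$$\kappa|\langle r,\omega\rangle_n|=\frac{|\langle r,g^*\rangle_n|}{8H}\le\frac{\delta(r)}8. \tag{12}$$

**Proof of Theorem 1(a).** Fix a forward path. Let $\tilde c_m=(1+o_P(1))c_m$ be the absolute change at step $m$ in the coefficient of the selected unscaled predictor. Let $b_m$ be the sum of $\tilde c_i$ over the steps $i<m$ that select a decoy. From (3),

$$\sum_{i<m}c_i^2\le\sum_{i<m}c_id_i\le\|Y\|_n^2-\|r_m\|_n^2\le\|Y\|_n^2=O_P(1). \tag{13}$$

Since $\mathcal A=-\mathcal A$, we have $\max_a|\langle r,\chi_l+a\rangle_n|=|\langle r,\chi_l\rangle_n|+\delta(r)$. Therefore

$$d_m\ge(1-o_P(1))\Big\{\max_l|\langle r_m,\chi_l\rangle_n|+\delta(r_m)\Big\}. \tag{14}$$

*Step 1: the path must use the decoys.* Let $m_0\le\infty$ be the first index with $\|\hat f_m\|_n>1/32$. On main observations, both $f$ and $\hat f_m$ are linear combinations of the $\phi_j$. By (7), the empirical and population norms of all such combinations agree up to a factor $1+o_P(1)$. The main part of $f$ has norm tending to $\sqrt{5/8}$, and $(\sqrt{5/8}-1/32)^2>1/2$. Thus the first alternative in (a) holds for $m<m_0$.

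Suppose that $m_0<\infty$, and put $\bar\chi=k^{-1}\sum_l\chi_l$. By (7), $\|\bar\chi\|_n=(32+o_P(1))\theta$. For $m<m_0$, (8) then gives $\langle r_m,\bar\chi\rangle_n\ge(7-o_P(1))\theta$, so $d_m\ge6\theta$ by (14).

By (8), (9) and (12), $|\langle Y,\psi_j\rangle_n|$ is at most $9\theta$ for decoys and at most $5\theta/2$ for all other predictors. Let $T$ and $T'$ be the sums of $c_i$, $i<m_0$, over decoy steps and other steps respectively. By (13),

$$6\theta(T+T')\le2\langle Y,\hat f_{m_0}\rangle_n-\|\hat f_{m_0}\|_n^2\le18\theta T+5\theta T'-2^{-10}.$$

Hence $T\ge2^{-10}/(12\theta)=\sqrt k/384$, and

$$b_m\ge\sqrt k/400=250H\qquad\text{for all }m\ge m_0. \tag{15}$$

*Step 2: the path barely uses the auxiliary predictors.* Put $z_m=\langle r_m,\xi\rangle_n$ and $v_m=\kappa|\langle r_m,\omega\rangle_n|$. Only steps along $Z_\pm$ change $z_m$. At such a step with $c_m>0$, we have $d_m=(|z_m|+v_m)/\|Z_+\|_n$, because $Z_+$ and $Z_-$ have the same norm. By (14) and (12),

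$$|z_m|+v_m\ge\delta(r_m)/2\ge4v_m .$$

So $v_m\le|z_m|/3$, and $\varsigma_m$ is the sign of $z_m$. Put $y=\tilde c_m\|\xi\|_n^2$. Since $\|\xi\|_n\le\|Z_+\|_n$, we have $y\le4|z_m|/3$, and so

$$|z_{m+1}|=\big||z_m|-y\big|\le|z_m|-y/2.$$

The sum of $\tilde c_m$ over all these steps is therefore at most $2|z_0|/\|\xi\|_n^2$, which is less than one by (9). Consequently, on all $2M$ cells,

$$\hat f_m=g_m+\iota_m\omega,\qquad g_m\in b_m\operatorname{conv}\mathcal A,\qquad|\iota_m|\le1. \tag{16}$$

*Step 3: the decoy steps fit the rare observations.* Let $\|v\|_*^2=n^{-1}\sum_{i\text{ rare}}v_i^2$, and define

$$V=2\|\varepsilon\|_*^2+2N/n=O_P(M\mu/n),\qquad F_m=(\|r_m\|_*^2-V)_+ .$$

On rare observations, $g^*-g_m=r_m-(\varepsilon-\iota_m\omega)$, and $\|\varepsilon-\iota_m\omega\|_*^2\le V$. By (11) and (16),

$$2(H+b_m)\delta(r_m)\ge2\langle r_m,g^*-g_m\rangle_n\ge\|r_m\|_*^2-V.$$

As $\delta(r_m)\ge0$, this gives $2\delta(r_m)\ge F_m/(H+b_m)$.

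Suppose step $m$ selects the decoy $\chi_l+a$. Its squared norm $\|\chi_l\|_n^2+N/n$ does not depend on $a$. Maximality in (3) therefore forces $\varsigma_m\langle r_m,a\rangle_n=\delta(r_m)$, and so

$$\|r_{m+1}\|_*^2=\|r_m\|_*^2-2\tilde c_m\delta(r_m)+\tilde c_m^2N/n.$$

Using $1-x\le(1+x)^{-1}$ with $x=\tilde c_m/(H+b_m)$, we obtain

$$F_{m+1}\le\frac{H+b_m}{H+b_{m+1}}F_m+\frac{\tilde c_m^2N}n. \tag{17}$$

A step along $Z_\pm$ changes $\|r_m\|_*^2$ by $-2\tilde c_mv_m+\tilde c_m^2\kappa^2N/n$. A step along a main predictor leaves it unchanged. Thus (17) holds at every step. Multiplying by $H+b_{m+1}$ and summing, we find

$$\|r_m\|_*^2\le V+\frac H{H+b_m}\|Y\|_*^2+\frac Nn\sum_{i<m}\tilde c_i^2 .$$

Now $\|Y\|_*^2\le2h^2N/n+2\|\varepsilon\|_*^2$ and $h\to\infty$. By (10), (13) and (15), for all $m\ge m_0$,

$$n\|r_m\|_*^2\le\{6/250+o_P(1)\}h^2M\mu.$$

Let $e(x)=\hat f_m(x)-f(x)$ be the error in cell $x$. On rare observations $e=\varepsilon-r_m$, so

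$$\sum_xN_xe(x)^2\le2n\|r_m\|_*^2+2n\|\varepsilon\|_*^2\le h^2M\mu/5. \tag{18}$$

*Step 4: the error on the empty cells.* By (6) and (16),

$$\sum_x\omega(x)e(x)=2M(h+\iota_m)\ge2M(h-1).$$

By the Cauchy–Schwarz inequality, (10) and (18), the observed cells contribute at most

$$\Big(\sum_xN_xe(x)^2\Big)^{1/2}\Big(\sum_{x\notin U}N_x^{-1}\Big)^{1/2}\le hM$$

to this sum. Hence $\sum_{x\in U}|e(x)|\ge hM/2$ for large $n$. Since $|U|\le3u$ and $hD\ge H/5$,

$$\mathcal E_{\rm out}\ge\frac\mu n\sum_{x\in U}e(x)^2\ge\frac\mu n\cdot\frac{h^2M^2}{12u}\ge\frac{H^2u\mu}{300\,n}.$$

Finally, $H^2\asymp B^2$, $u\sim\alpha\log p/8$ and $\mu\sim\alpha\log R/8$. This proves the second alternative for all $m\ge m_0$. ∎

**Proof of Theorem 1(b).** We exhibit a solution and check the optimality conditions, as in Wainwright (2009). Let $\Psi$ be the matrix of normalized main predictors and put $\gamma_j^0=\nu\theta w_j$. Give these predictors the coefficients

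$$\hat\gamma=\gamma^0+G^{-1}\big(\Psi^T\varepsilon/n-\lambda\mathbf 1_s/2\big),$$

and give all other predictors coefficient zero.

Given the design, coordinate $j$ of $G^{-1}\Psi^T\varepsilon/n$ is subgaussian with variance parameter $\sigma^2(G^{-1})_{jj}/n$. The largest absolute coordinate is therefore $O_P(\rho)$. The law of $G$ is invariant under sign changes of the predictors. Hence $\|(G^{-1}-I)\mathbf 1_s\|_\infty$ has the law of $\|(G^{-1}-I)\zeta\|_\infty$, where $\zeta$ is an independent uniform sign vector. By (7) and Hoeffding's inequality, this is $O_P(\sqrt{s\log s/n})=o_P(1)$. It follows that

$$\|\hat\gamma-\gamma^0\|_\infty=O_P(\rho)=o_P(\theta),$$

so all $\hat\gamma_j$ are positive with probability tending to one.

The residual $r=Y-\Psi\hat\gamma$ satisfies $\langle r,\psi_j\rangle_n=\lambda/2$ for every main predictor. Each $\chi_l$ has equally many positive and negative terms, so $\langle r,\chi_l\rangle_n=0$. Outside the main observations, $r=Y$. By (9) and (12), the largest absolute correlation of $r$ with a decoy or an auxiliary predictor is $o_P(\rho)$, hence less than $\lambda/2$.

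The optimality conditions therefore hold, strictly off the main predictors. Since $G$ is invertible, this is the unique LASSO solution. By (5), its error satisfies

$$\mathcal E_{\rm out}\le\nu^{-2}\|\hat\gamma-\gamma^0\|_2^2+h^2\pi=O_P(B^2\rho^2).\qquad∎$$

For Theorem 2 we need to compare population and empirical norms with a single extra logarithm. The inequality of Brugiapaglia *et al.* (2021) has two. Burstein *et al.* (2026) removed the corresponding logarithm from restricted isometry bounds by relative entropy descent. The following lemma is a one-sided version for arbitrary bounded rows, and we claim no novelty for its method. The proof combines multiplicative updates, as in Hardt and Rothblum (2010), with the level sets of Haviv and Regev (2016).

**Lemma.** *Let $X_0,X_1,\dots,X_n$ be i.i.d. in $[-K,K]^p$. Put $\ell=\log(2p)$ and $L=2+\log(1+4n/\ell)$. There is an absolute constant $C$ such that, with probability at least $1-1/p$, for all $\beta$,*

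$$E_{X_0}(X_0^T\beta)^2\le192\|X\beta\|_n^2+CK^2\|\beta\|_1^2\,\ell L/n .$$

*Proof.* By scaling, assume $K=\|\beta\|_1=1$. Fix points $x_1,\dots,x_{2n}\in[-1,1]^p$. For a distribution $Q$ on the $2p$ signed coordinate vectors, put $g_Q(x)=E_{e\sim Q}\,e^Tx$. Then $g(x):=\beta^Tx$ equals $g_Q(x)$ for some $Q$.

Start with the uniform distribution $Q'$, so that ${\rm KL}(Q\|Q')\le\ell$. Fix $J\ge1$ with $4^J\ge n$, and carry out stages $j=1,\dots,J$. In stage $j$, while some point $x_i$ and sign $\varsigma$ satisfy $\varsigma(g-g_{Q'})(x_i)>2^{-j}$, multiply $Q'(e)$ by $\exp(2^{-j}\varsigma e^Tx_i)$ and renormalize. By Hoeffding's lemma, this lowers ${\rm KL}(Q\|Q')$ by at least $4^{-j}/2$. If $S_j$ is the total number of updates in stages $1,\dots,j$, it follows that

$$\sum_j4^{-j}S_j\le8\ell/3. \tag{19}$$

At the end of stage $j$, put $A_j=\{i:|g_{Q'}(x_i)|>2\cdot2^{-j}\}$. This set contains every $i$ with $|g(x_i)|>3\cdot2^{-j}$ and no $i$ with $|g(x_i)|\le2^{-j}$. Hence, for every $i$,

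$$\frac34\sum_j4^{-j}1_{A_j}(i)\le g(x_i)^2\le36\sum_j4^{-j}1_{A_j}(i)+9\cdot4^{-J}. \tag{20}$$

The updates commute, so $A_j$ is determined by a multiset of $S_j$ triples (stage, point, sign). As $\beta$ varies, the number of possible sets $A_j$ with $S_j=S\ge1$ is at most

$$\{e(1+4nj/S)\}^S\le\exp\{(L-1)S+j\ell\}.$$

The inequality is immediate for $S\ge j\ell$, and otherwise follows from $S\log(j\ell/S)\le j\ell$. The final bound also covers $S=0$.

Assign one member of each pair $\{i,n+i\}$ at random to a set $I$, and the other to $I'$. For a fixed set $A$, the inequality $(e^{1/3}+e^{-2/3})/2<1$ gives

$$P(|A\cap I'|>2|A\cap I|+3y)\le e^{-y}.$$

Apply this with $y=LS+j\ell+j+\ell$ to every possible set, for all $j\ge1$ and $S\ge0$. The total failure probability is at most $\sum_{j,S}e^{-S-j-\ell}\le1/(2p)$. Outside this event, (19) and (20) give, for all $\beta$ with $\|\beta\|_1=1$,

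$$\sum_{i\in I'}g(x_i)^2\le96\sum_{i\in I}g(x_i)^2+C'\ell L, \tag{21}$$

where $C'$ is absolute. By exchangeability, (21) also holds with probability at least $1-1/(2p)$ when $I$ and $I'$ index two independent samples.

Suppose the first sample admits a $g$ with $nEg^2>192\sum_Ig^2+2C'\ell L+8$. Since $0\le g^2\le1$, Chebyshev's inequality gives $\sum_{I'}g^2\ge nEg^2/2$ with conditional probability at least $1/2$, and then (21) fails. Such a $g$ therefore exists with probability at most $1/p$. ∎

**Proof of Theorem 2.** We use the potential argument of DeVore and Temlyakov (1996), which also underlies Luo and Ghosal (2015), and keep track of the $\ell_1$-norm at stopping. The assumption of (b) implies that of (a) for large $n$. With probability tending to one, all columns of $X$ have empirical norm in $[1/2,2]$, and

$$\Delta:=\max_j|\langle\varepsilon,\psi_j\rangle_n|\le2\sigma R^{-1/2}\le t/4.$$

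In this proof, put $a_m=\|X\beta^0-\hat f_m\|_n^2$ and $b_m=2B+\sum_{i<m}c_i$. The vector $X\beta^0-\hat f_m$ is a combination of the $\psi_j$ with coefficients of $\ell_1$-norm at most $b_m$. Hence

$$a_m\le(d_m+\Delta)b_m. \tag{22}$$

Let $m^*$ be the stopping index, which is finite since $\eta>0$. For $m<m^*$ we have $d_m\ge t\ge4\Delta$, so

$$a_{m+1}\le a_m-2c_m(d_m-\Delta)+c_m^2\le a_m-\frac{c_md_m}2\le a_m\Big(1-\frac{2c_m}{5b_m}\Big).$$

Since $(1+x)^{2/5}\le1+2x/5$, the sequence $a_mb_m^{2/5}$ is nonincreasing up to $m^*$. Summing the middle inequality also gives $t(b_{m^*}-b_m)\le2a_m$.

Put $x=(B/t)^{1/2}$, which exceeds $b_0$ for large $n$. If $b_{m^*}>x$, let $m$ be the first index with $b_m>x$. Then $b_m\le x+\|Y\|_n$ and $a_m\le a_0(2B/x)^{2/5}$. Whether or not $b_{m^*}>x$, we conclude that

$$tb_{m^*}\le(tB)^{1/2}+t\|Y\|_n+2a_0(4tB)^{1/5}=o_P(1),$$

because $a_0$ and $\|Y\|_n$ are $O_P(1)$ by (2).

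At stopping $d_{m^*}<t$, so (22) gives $\mathcal E_{\rm in}(\hat\beta)\le5tb_{m^*}/4=o_P(1)$. This proves (a). Moreover, $\|\hat\beta-\beta^0\|_1\le2b_{m^*}=o_P(1/t)$. The Lemma gives

$$\mathcal E_{\rm out}(\hat\beta)\le192\,\mathcal E_{\rm in}(\hat\beta)+o_P\Big(\frac{\log R}{t^2R}\Big),$$

which proves (b). ∎

**Proof of the Corollary.** If (4) holds, apply Theorem 2(b) with $\lambda=O(R^{-1/2})$ and $\eta=(\log R)/R$. Otherwise, $B^2\ge c'R/\log R$ along a subsequence, for some $c'>0$. We may assume $\alpha<1$. Apply Theorem 1 with $B^2$ replaced by $c'R/\log R$. Along the subsequence the resulting models satisfy (1) and (2). With probability tending to one, every choice of $\lambda$ and $\eta$ then has $\mathcal E_{\rm out}\ge\min(1/2,c_\alpha c')$. ∎
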